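\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\spnewtheorem{assum}{Assumption}{\bfseries}{\itshape}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}\left(#1\,\|\,#2\right)}
\newcommand{\dd}{\,\mathrm{d}}
\begin{document}
\title{BelMan Revisited: A Short Proof of Asymptotic Consistency and Its Exact Scope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{BelMan Revisited}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the asymptotic consistency theorem of Basu, Senellart
and Bressan for the bandit algorithm BelMan. It keeps their hypotheses and their
generality, and rests on Bayes' rule and the Cauchy--Schwarz inequality. It also
shows that one hypothesis, bounded log-likelihood ratios, can hold as written
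only if all arms have the same reward distribution. We therefore determine what
is true without that hypothesis. For bounded rewards from a $d$-parameter
exponential family with conjugate beliefs, BelMan with the original exposure is
consistent if and only if no suboptimal mean exceeds the infimum of the means of
the family by more than $d/2$. For rewards in $[0,1]$, the hypothesis can thus
be dropped when $d\ge2$. It cannot be dropped for Bernoulli bandits, where the
means $0.8$ and $0.9$ give linear regret. Doubling the exposure restores
consistency.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a \emph{stochastic multi-armed bandit}~\cite{robbins}, a learner repeatedly
draws one of finitely many arms and receives a sample from the unknown reward
distribution of that arm. A policy is \emph{asymptotically consistent} if its
expected reward per round tends to the largest mean. It can fail in two ways. It
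may keep spending a fixed share of its draws on arms known to be inferior, or it
may abandon the best arm after a few unlucky rewards.

Basu, Senellart and Bressan~\cite{belman} introduced BelMan, a Bayesian policy
that draws the arm closest in KL-divergence to a barycentre of all the arms. The
barycentre is tilted towards high rewards by a factor $\exp(X/\tau(t))$, where
$\tau(t)$ is called the \emph{exposure}. Their main
theorem~\cite[Theorem~3]{belman} asserts consistency for
$1/\tau(t)=\log t+c\log\log t$, under an assumption of bounded log-likelihood
ratios. Their argument, the only one we know of, splits a difference of
divergences into an entropy term and a cross-entropy term. It estimates these
with uniform bounds on log-densities, Pinsker's inequality, the AM--GM
inequality and a product formula for the barycentre.

\textbf{Our contribution.} We prove this theorem (Theorem~\ref{thm:main})
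without estimating any divergence. If a suboptimal arm were drawn infinitely
often, its posterior would rule out the parameter of the best arm, and the
assumption forbids this. The proof is one paragraph long and uses no result
of~\cite{belman}.

This brevity comes with a caveat. The same reasoning applies to the best arm, so
the assumption is never satisfied when two arms differ
(Proposition~\ref{prop:empty}). The theorem as stated is true, but it says
nothing about a nontrivial bandit. A guarantee for BelMan needs a different
statement.

We supply one in Section~\ref{sec:method} for bounded rewards from exponential
families, the class of models for which~\cite{belman} instantiates the
algorithm. We show that BelMan asymptotically maximises the posterior mean minus
a penalty logarithmic in the number of draws. This excludes the first kind of
failure and gives an exact condition for the second
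(Theorem~\ref{thm:sharp}). Section~\ref{sec:appl} applies the condition to
rewards in $[0,1]$. All proofs are in the supplementary material, and that of
Theorem~\ref{thm:main} is independent of the others.

\section{Methodology}\label{sec:method}

\textbf{Bandit Problem.} There are $K\ge2$ arms. Rewards have densities
$f_\theta$, $\theta\in\Theta$, with respect to a $\sigma$-finite measure $\nu$
on a bounded interval, and $\mu(\theta)$ is the mean of $f_\theta$. Arm $a$ has
true parameter $\theta_a$ and mean $\mu_a\triangleq\mu(\theta_a)$. We put
$\mu^*\triangleq\max_a\mu_a$. The $i$th draw of arm $a$ returns
$Y^a_i\sim f_{\theta_a}$, and all these variables are independent. Round $t$
draws arm $a_t$ and yields the reward $X_{a_t}$. If $N^a_t$ counts the draws of
$a$ in the first $t$ rounds, the regret is
\begin{equation}\label{eq:regret}
R_T\triangleq T\mu^*-\E\Big[\sum_{t=1}^TX_{a_t}\Big]
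=\sum_{a=1}^K(\mu^*-\mu_a)\,\E[N^a_T].
\end{equation}
Consistency means $R_T/T\to0$. By bounded convergence, it holds whenever
$N^a_T/T\to0$ almost surely for each suboptimal arm $a$.

As in~\cite{belman}, the arms have independent priors, with densities $b^a_0$.
The \emph{belief} about arm $a$ after $t$ rounds is given by Bayes' rule:
\begin{equation}\label{eq:bayes}
b^a_t(\theta)\propto b^a_0(\theta)\prod_{i=1}^{N^a_t}f_\theta(Y^a_i).
\end{equation}
Its \emph{belief-reward distribution} is
$\PP^a_t(x,\theta)\triangleq b^a_t(\theta)f_\theta(x)$.

\textbf{BelMan: The Two Projections.} Write $\lambda_t\triangleq1/\tau(t)$. For
a density $q$ in the family $\mathcal{B}$ of beliefs, let $\QQ_{q,t}$ be the
probability density proportional to $q(\theta)f_\theta(x)e^{\lambda_tx}$. After
$t$ rounds, BelMan computes a \emph{pseudobelief} $\bar b_t$ and then selects an
arm:
\begin{equation}\label{eq:belman}
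\bar b_t\in\argmin_{q\in\mathcal{B}}\sum_{a=1}^K\KL{\PP^a_t}{\QQ_{q,t}},
\qquad
a_{t+1}\in\argmin_a\KL{\PP^a_t}{\QQ_{\bar b_t,t}}.
\end{equation}
Choices are made by any fixed measurable rule, possibly using an independent
random seed. Our results are unaffected by shifting the time index of
$\lambda_t$. In the first few rounds, where the formula for $\tau(t)$ is
undefined or negative, $\lambda_t$ may take any real values.

\textbf{Consistency under Bounded Log-likelihood Ratios.} The remaining
hypothesis of~\cite{belman} compares $\PP^a_t$ with a `true' belief-reward
distribution.

\begin{assum}[Bounded log-likelihood ratios]\label{ass:llr}
There are $C<\infty$ and densities $\PP^a$, not depending on $t$, such that for
each arm $a$ and each $(x,\theta)$ with $f_\theta(x)>0$, almost surely
\[
\lim_{t\to\infty}\left|\log\frac{\PP^a(x,\theta)}{\PP^a_t(x,\theta)}\right|\le C.
\]
\end{assum}

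In~\cite{belman}, $\PP^a$ is not specified further and the quantifier on
$(x,\theta)$ is implicit. The proof there uses the bound uniformly in
$(x,\theta)$. We need it only pointwise, and we allow any $\PP^a$.

\begin{theorem}[Asymptotic consistency]\label{thm:main}
Consider finitely many arms with bounded rewards, and let
$\tau(t)=1/(\log t+c\log\log t)$ with $c\ge0$. Under Assumption~\ref{ass:llr},
BelMan satisfies
\[
\lim_{T\to\infty}\frac1T\,\E\Big[\sum_{t=1}^TX_{a_t}\Big]=\mu^*.
\]
\end{theorem}

The proof, in Section~\ref{app:main}, never uses the selection
rule~\eqref{eq:belman}. The next statement explains how this is possible.

\begin{proposition}[Degeneracy of the assumption]\label{prop:empty}
If two arms have different reward distributions, then Assumption~\ref{ass:llr}
fails under every policy.
\end{proposition}

Two natural repairs suggest themselves. One is to assume instead that each
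belief converges to the point mass at the true parameter. The other is to assume
nothing about the evolution of the beliefs. We settle both in the following
setting.

\textbf{Exponential Families: BelMan as an Index Policy.} Let
\[
f_\theta(x)=\exp\big(\langle\theta,S(x)\rangle-A(\theta)\big)
\]
be a minimal exponential family whose natural parameter space $\Theta$ is open
in $\R^d$. Then $\Theta$ is convex, $A$ is smooth, $\nabla A(\theta)=\E_\theta[S]$,
and $\nabla^2A$ is positive definite~\cite{brown}. As rewards are bounded, $\mu$
is bounded and continuous. Put
$\varphi(\theta)\triangleq(\theta,-A(\theta))\in\R^{d+1}$. Let $H$ be the open
set of pairs $\eta=(s,n)$ such that $n>0$ and $s/n$ is interior to the convex
hull of the support of $S$. For each $\eta\in H$, the function
$e^{\langle\eta,\varphi(\theta)\rangle}$ is Lebesgue integrable on
$\Theta$~\cite[Theorem~1]{dy}. Normalising it gives the \emph{conjugate} density
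$b_\eta$.

\begin{assum}[Conjugate model]\label{ass:exp}
The rewards are bounded and come from such a family,
$\mathcal{B}=\{b_\eta:\eta\in H\}$, and each prior $b^a_0$ belongs to
$\mathcal{B}$.
\end{assum}

Observing $x$ adds $(S(x),1)$ to $\eta$, so the beliefs stay in $\mathcal{B}$
almost surely. Write $\bar b_t=b_{\bar\eta_t}$. We allow the first minimisation
in~\eqref{eq:belman} to be exact or to have a uniformly bounded additive error,
so its attainment is not an issue.

Let $h$ denote differential entropy on $\Theta$. Put
$m^a_t\triangleq\E_{b^a_t}[\mu]$ and $\varphi^a_t\triangleq\E_{b^a_t}[\varphi]$.
The factor $f_\theta(x)$ cancels in the ratio of $\PP^a_t$ to $\QQ_{b_\eta,t}$,
whence
\begin{equation}\label{eq:identity}
\KL{\PP^a_t}{\QQ_{b_\eta,t}}
=-\lambda_tm^a_t-h(b^a_t)-\langle\eta,\varphi^a_t\rangle+\log W_t(\eta),
\end{equation}
where $W_t(\eta)\triangleq\int_\Theta e^{\langle\eta,\varphi(\theta)\rangle}
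\,\E_\theta[e^{\lambda_tX}]\dd\theta$ is the same for all arms.

Two lemmas control the middle terms. Define the \emph{limit belief} $b^a_\infty$
as the point mass at $\theta_a$ if arm $a$ is drawn infinitely often, and as its
final belief otherwise. All $O(\cdot)$ and $o(\cdot)$ terms may depend on the
sample path.

\begin{lemma}[Limits of beliefs]\label{lem:belief}
Under Assumption~\ref{ass:exp}, almost surely, for each arm $a$,
\[
h(b^a_t)=-\tfrac d2\log(1+N^a_t)+O(1).
\]
Moreover, $m^a_t\to m^a\triangleq\E_{b^a_\infty}[\mu]$ and
$\varphi^a_t\to\E_{b^a_\infty}[\varphi]\in\R^{d+1}$.
\end{lemma}

\begin{lemma}[Size of the pseudobelief]\label{lem:pseudo}
Under Assumption~\ref{ass:exp}, if $\lambda_t\to\infty$ and the $\theta_a$ are
not all equal, then $|\bar\eta_t|=o(\lambda_t)$ almost surely.
\end{lemma}

Under these hypotheses, compare~\eqref{eq:identity} for two arms $a$ and $j$ and
divide by $\lambda_t$. Almost surely, along the times $t$ at which $a_{t+1}=a$,
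\begin{equation}\label{eq:index}
m^j-m^a\le\frac{d}{2\lambda_t}\log\frac{1+N^j_t}{1+N^a_t}+o(1).
\end{equation}

\textbf{Exposure: The Exact Threshold.} By~\eqref{eq:index}, a neglected arm has
an advantage of at most about $d\log t/(2\lambda_t)$ over the others.
Consistency depends on whether this compensates for the worst underestimate of
its mean. Put $\mu_-\triangleq\inf_{\theta\in\Theta}\mu(\theta)$.

\begin{theorem}[Consistency threshold]\label{thm:sharp}
Let Assumption~\ref{ass:exp} hold, let $\lambda_t\to\infty$, and suppose that
$d\log t/(2\lambda_t)$ tends to $w\in(0,\infty]$.
\begin{enumerate}
\item[(i)] Almost surely, on the event that some optimal arm is drawn infinitely
often, $N^a_T/T\to0$ for every suboptimal arm $a$.
\item[(ii)] If $\mu_a-\mu_-\le w$ for every suboptimal arm $a$, then almost
surely $N^a_T/T\to0$ for all such arms. Hence BelMan is consistent.
\item[(iii)] If $\mu_a-\mu_->w$ for some suboptimal arm $a$, then
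$\liminf_TR_T/T>0$.
\end{enumerate}
\end{theorem}

A belief in $\mathcal{B}$ can converge to a point mass only if its arm is drawn
infinitely often. Part~(i) therefore proves consistency under the first repair.
Parts~(ii) and~(iii) say exactly when it holds under the second.

\section{Application to Rewards in the Unit Interval}\label{sec:appl}

The exposure of~\cite{belman} gives $w=d/2$, whatever the constant $c$.

\begin{corollary}\label{cor:unit}
Let Assumption~\ref{ass:exp} hold with rewards in $[0,1]$, and let
$\tau(t)=1/(\log t+c\log\log t)$ with $c\ge0$.
\begin{enumerate}
\item[(a)] If $d\ge2$, BelMan is consistent on every instance.
\item[(b)] For Bernoulli arms with means in $(0,1)$ and beta priors, BelMan is
consistent if and only if every suboptimal mean is at most $1/2$.
\item[(c)] With exposure $2\tau(t)$, BelMan is consistent on every instance, for
every $d\ge1$.
\end{enumerate}
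\end{corollary}

Part~(a) covers categorical rewards on three or more values with Dirichlet
priors, and two-parameter beta rewards. By part~(b), BelMan is consistent on the
20-arm Bernoulli instance of~\cite{belman}, whose means are at most $0.25$. It
has linear regret on their two-arm instance with means $0.8$ and $0.9$. This
failure comes from an event of positive probability. We do not estimate that
probability, and a small number of simulated runs may well miss the event.

\section{Related Work}

Theorem~\ref{thm:main}, the algorithm, and the splitting of its criterion into a
reward term and a belief term are due to~\cite{belman}. Near its end, the
argument there bounds from below, by a positive constant, the ratio of a
difference of posterior means to the square root of a divergence. That
difference is negative when the best arm is sufficiently underestimated, which
is the situation behind Theorem~\ref{thm:sharp}(iii). Our proof of
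Theorem~\ref{thm:main} has no such step. Its device of taking the square root of
a likelihood ratio is classical and goes back to Kakutani~\cite{kakutani}.

The closest precedent for Theorem~\ref{thm:sharp}(iii) is due to Cesa-Bianchi,
Gentile, Lugosi and Neu~\cite[Theorem~1]{boltzmann}. They show that Boltzmann
exploration with inverse temperature above $2\log t$ can have linear regret,
because an unlucky start removes the best arm for good. The mechanism here is
the same, although BelMan explores through the entropy of its beliefs rather
than by randomisation. Such incomplete learning was identified for discounted
Bayesian bandits by Rothschild~\cite{rothschild}. Banihashem, Hajiaghayi, Shin
and Slivkins~\cite{social} quantify it for myopic agents.

Cowan and Katehakis~\cite{cowan} and Boone~\cite{boone} analyse index policies
along sample paths using the strong law of large numbers. Our use
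of~\eqref{eq:index} is in that style. Lemma~\ref{lem:belief} is an instance of
Laplace's method, and the comparison of two bandits in part~(iii) is a
qualitative form of the change of measure of Lai and Robbins~\cite{lai}. The
step particular to BelMan is Lemma~\ref{lem:pseudo}, which removes the coupling
of the arms through their barycentre.

\section{Conclusion}

The consistency theorem for BelMan follows in a few lines from its assumption on
log-likelihood ratios, and the same lines show that this assumption excludes all
nontrivial bandits. For conjugate exponential families with bounded rewards, it
can be replaced by a necessary and sufficient condition on the exposure. We make
no claim about other models without the assumption, or about regret at a finite
horizon.

\appendix
\section{Supplementary Material for Section~\ref{sec:method} (Methodology)}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

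Let $a$ be a suboptimal arm and $\theta^*$ the parameter of an optimal arm.
Since $\PP^a_t=b^a_tf_\theta$, Assumption~\ref{ass:llr} almost surely keeps
$\log b^a_t(\theta^*)$ and $\log b^a_t(\theta_a)$ bounded for large $t$. In
particular the prior is positive at both points, and~\eqref{eq:bayes} gives
\[
\frac{b^a_t(\theta^*)}{b^a_t(\theta_a)}
=\frac{b^a_0(\theta^*)}{b^a_0(\theta_a)}\,L_{N^a_t},
\qquad
L_n\triangleq\prod_{i=1}^n\frac{f_{\theta^*}(Y^a_i)}{f_{\theta_a}(Y^a_i)}.
\]
Thus $\liminf_tL_{N^a_t}>0$ almost surely. On the other hand,
$\E\sqrt{L_n}=\rho^n$ with $\rho=\int\sqrt{f_{\theta^*}f_{\theta_a}}\dd\nu$, and
$\rho<1$ by Cauchy--Schwarz because the two distributions differ. So
$\sum_n\sqrt{L_n}$ has finite mean, and $L_n\to0$ almost surely. Hence $N^a_t$
is almost surely bounded. By~\eqref{eq:regret} and bounded convergence,
$R_T/T\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:empty}}

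To bound $N^a_t$, the preceding proof needed only some parameter whose reward
distribution differs from that of arm $a$. If two arms differ, every arm has
such a parameter. Assumption~\ref{ass:llr} would then bound all the $N^a_t$,
whereas $\sum_aN^a_t=t$. \qed

\subsection{Proof of Lemma~\ref{lem:belief}}

As $H$ is open, $\varphi$ has exponential moments under each $b_\eta$. Hence
$\varphi^a_t$ and $h(b^a_t)$ are finite. This settles the case of an arm drawn
finitely often.

Otherwise, let $(s,n)$ be the parameter of $b^a_t$. The difference $n-N^a_t$ is
constant, and $s/n\to\nabla A(\theta_a)$ by the strong law of large numbers. By
the inverse function theorem, for large $t$ there are points
$\hat\theta_t\to\theta_a$ with $\nabla A(\hat\theta_t)=s/n$. Under $b^a_t$, the
variable $z=\sqrt n\,(\theta-\hat\theta_t)$ has density proportional to
$e^{-V_t(z)}$, where
\[
V_t(z)\triangleq n\big[A(\theta)-A(\hat\theta_t)
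-\langle\nabla A(\hat\theta_t),\theta-\hat\theta_t\rangle\big]
\]
if $\theta\in\Theta$, and $V_t(z)=\infty$ otherwise. These functions are convex,
nonnegative and zero at the origin. By Taylor's formula they converge locally
uniformly to $\frac12z^\top\nabla^2A(\theta_a)z$. So there is $\gamma>0$ such
that, for large $t$, $V_t\ge\gamma$ on the unit sphere. By convexity,
$V_t(z)\ge\gamma|z|$ outside it.

Dominated convergence now shows that $\int e^{-V_t}$ has a finite positive
limit. The same bound, with $ve^{-v}\le2e^{-v/2}$, shows that $\E_{b^a_t}|z|$
and $\E_{b^a_t}[V_t]$ are bounded. Therefore
\[
h(b^a_t)=-\tfrac d2\log n+\log\int e^{-V_t}+\E_{b^a_t}[V_t]
=-\tfrac d2\log n+O(1).
\]
Also $\E_{b^a_t}|\theta-\theta_a|\to0$. This gives
$\E_{b^a_t}[\theta]\to\theta_a$ and, as $\mu$ is bounded and continuous,
$m^a_t\to\mu_a$. Finally, taking expectations in the definition of $V_t$ and
dividing by $n$ gives $\E_{b^a_t}[A]\to A(\theta_a)$. \qed

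\subsection{Proof of Lemma~\ref{lem:pseudo}}

Fix a path on which Lemma~\ref{lem:belief} holds. Then
$\bar\varphi_t\triangleq\frac1K\sum_a\varphi^a_t$ converges to
$\bar\varphi=(\bar\theta,-\bar A)$, the mean of $\varphi$ under the mixture
$\frac1K\sum_ab^a_\infty$. This mixture is not a point mass: either one
component has a density, or the components are the point masses at the
$\theta_a$, which are not all equal. We have $\bar\theta\in\Theta$ by convexity
of $\Theta$, and $\bar A>A(\bar\theta)$ by strict convexity of $A$.

By~\eqref{eq:identity}, the objective defining $\bar\eta_t$ is $K\log G_t(\eta)$
plus a term free of $\eta$, where
\[
G_t(\eta)\triangleq\int_\Theta
e^{\langle\eta,\varphi(\theta)-\bar\varphi_t\rangle}\,
\E_\theta[e^{\lambda_tX}]\dd\theta.
\]
Let $x_+$ be the largest point of the support of $\nu$. Comparing $\bar\eta_t$
with any fixed element of $H$ yields
\begin{equation}\label{eq:upper}
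\log G_t(\bar\eta_t)\le\lambda_tx_++O(1).
\end{equation}

Suppose that $|\bar\eta_t|\ge r\lambda_t$ along a subsequence, for some $r>0$.
Refining it, we may assume that $\bar\eta_t/|\bar\eta_t|$ tends to a unit vector
$(u,v)\in\R^d\times[0,\infty)$. The continuous function
\[
\langle(u,v),\varphi(\theta)-\bar\varphi\rangle
=\langle u,\theta-\bar\theta\rangle+v\,(\bar A-A(\theta))
\]
is positive somewhere in $\Theta$: at $\bar\theta$ if $v>0$, and a short step
from $\bar\theta$ in the direction $u$ if $v=0$. Hence there are $\delta>0$ and
a closed ball $B\subset\Theta$ of positive radius such that, far enough along
the subsequence,
$\langle\bar\eta_t,\varphi(\theta)-\bar\varphi_t\rangle\ge\delta|\bar\eta_t|$ on
$B$. Put $\varepsilon=\delta r/2$. Then
\[
G_t(\bar\eta_t)\ge e^{2\varepsilon\lambda_t}\,e^{\lambda_t(x_+-\varepsilon)}
\int_B\Pr\nolimits_\theta(X>x_+-\varepsilon)\dd\theta.
\]
The integral does not depend on $t$, and it is positive because each $f_\theta$
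is positive. As $\lambda_t\to\infty$, this contradicts~\eqref{eq:upper}. \qed

\begin{remark}
One may also read BelMan as computing the barycentre without the tilt and
multiplying by $e^{\lambda_tx}$ afterwards. The factor
$\E_\theta[e^{\lambda_tX}]$ then disappears from $G_t$. The two bounds on
$\log G_t(\bar\eta_t)$ become $O(1)$ and $2\varepsilon\lambda_t-O(1)$, so the
lemma and Theorem~\ref{thm:sharp} hold for this version too.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:sharp}}

If all arms are optimal there is nothing to prove. Otherwise both lemmas apply,
and~\eqref{eq:index} holds almost surely.

\textbf{Parts (i) and (ii).} Fix such a path. Suppose that, for some suboptimal
arm $a$ and some $\delta>0$, we have $N^a_T\ge\delta T$ for infinitely many $T$.
Then $m^a=\mu_a$. Taking the last draw of $a$ up to each such $T$, we obtain
infinitely many $t$ with $a_{t+1}=a$ and $1+N^a_t\ge\delta(t+1)$. Along these
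times, for any optimal arm $j$, inequality~\eqref{eq:index} gives
\[
m^j-\mu_a\le\frac{d}{2\lambda_t}\log\frac{1+N^j_t}{\delta(t+1)}+o(1).
\]
If $j$ is drawn infinitely often, then $m^j=\mu^*$. Since $N^j_t\le t$, we get
$\mu^*\le\mu_a$, which is false. This proves~(i).

If $j$ is drawn finitely often, the right-hand side tends to $-w$, so
$\mu_a-m^j\ge w$. Now $b^j_\infty$ has a positive density on $\Theta$, and $\mu$
is continuous and not constant. Hence $m^j>\mu_-$, and $\mu_a-\mu_->w$. The
hypothesis of~(ii) excludes this as well, which proves~(ii).

\textbf{Part (iii).} Let $a$ be suboptimal with $\mu_a-\mu_->w$. Choose
$\theta'\in\Theta$ such that
\[
\mu(\theta')<\min\{\mu_a-w,\ \mu_-+w\},
\]
which is possible because both bounds exceed $\mu_-$. Run the same algorithm,
with the same priors, on a modified bandit in which arm $a$ is unchanged and
every other arm has parameter $\theta'$. There, $a$ is the only optimal arm and
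part~(ii) applies. So $a$ is almost surely drawn infinitely often. If an arm
$j\ne a$ were also drawn infinitely often, then~\eqref{eq:index}, with $a$ and
$j$ exchanged, would give $\mu_a-\mu(\theta')\le w$. This contradicts the choice
of $\theta'$. Thus, for some integer $M$, the event
\[
E\triangleq\{N^j_t\le M\text{ for all }t\text{ and all }j\ne a\}
\]
has positive probability in the modified bandit.

Whether $E$ occurs is determined by the seed, the sequence $(Y^a_i)_{i\ge1}$,
and the finitely many $Y^j_i$ with $j\ne a$ and $i\le M$. Indeed, no other
reward is observed before $E$ is violated. Since all the $f_\theta$ are
positive, the joint laws of these variables in the two bandits have the same
null sets. So $\Pr(E)>0$ in the original bandit too. On $E$ we have
$N^a_T\ge T-(K-1)M$, and~\eqref{eq:regret} gives
$\liminf_TR_T/T\ge(\mu^*-\mu_a)\Pr(E)>0$. \qed

\section{Supplementary Material for Section~\ref{sec:appl} (Application to
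Rewards in the Unit Interval)}

\subsection{Proof of Corollary~\ref{cor:unit}}

We always have $\mu_a-\mu_-\le1$. In~(a), $w=d/2\ge1$, and in~(c), $w=d\ge1$.
Both follow from Theorem~\ref{thm:sharp}(ii).

For Bernoulli rewards with mean $p$, take $\theta=\log\frac{p}{1-p}$, $S(x)=x$
and $A(\theta)=\log(1+e^\theta)$. Then $H=\{(s,n):0<s<n\}$, and under
$b_{(s,n)}$ the mean $p$ has the law $\mathrm{Beta}(s,n-s)$. KL-divergence is
invariant under this change of variable, so~\eqref{eq:belman} is the
beta--Bernoulli algorithm of~\cite{belman}. Here $d=1$, $\mu_-=0$ and $w=1/2$.
Thus~(b) follows from parts~(ii) and~(iii) of Theorem~\ref{thm:sharp}. \qed

\begin{remark}
The Bernoulli counterexample does not rely on inexact projections, because the
first minimum in~\eqref{eq:belman} is attained in this case. For fixed $t$, the
objective is continuous in $(\alpha,\beta)\in(0,\infty)^2$ and differs from
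$\sum_a\KL{b^a_t}{\mathrm{Beta}(\alpha,\beta)}$ by a bounded function. A
sequence of parameters leaving every compact set has a subsequence along which
the beta laws converge weakly to a law on at most two points. Along it, the
divergences tend to infinity by lower semicontinuity.
\end{remark}

\end{document}
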